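# MATCHING WORST-CASE BOUNDS ON THE RESTRICTED ISOMETRY ORDER FOR CONVEX FUSION OF SUPPORT ESTIMATES

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $L$ support estimates, of arbitrary sizes and overlaps, are available for a signal supported on a union of $r$ of them. A non-convex search recovers the signal if the sensing matrix has the Restricted Isometry Property (RIP) on unions of $2r$ estimates. We determine what a convex regularizer needs when it depends on the estimates but not otherwise on the matrix. Fix an RIP constant $\delta\in(0,1)$. For every family of estimates, we construct a maximum of weighted $\ell_1$-norms that gives stable recovery under the RIP on unions of $O_\delta(r\log(2L/r))$ estimates. Conversely, for large $L/r$, there are families for which every such convex regularizer needs order $\Omega_\delta(r\log(L/r))$. A single weighted $\ell_1$-norm can need order proportional to $L$. We also show that no fixed order suffices for connected supports in large two-dimensional grids. The proposed norm is defined by a finite procedure, which is not claimed to be efficient.**

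***Index Terms*—Weighted $\ell_1$-minimization, fusion of support estimates, overlapping groups, model-based compressive sensing**

## I. INTRODUCTION

Compressive Sensing (CS) seeks a structured signal $x\in\mathbb R^n$ given $y=\Phi x+v$, where $\Phi\in\mathbb R^{m\times n}$ and $\|v\|_2\le\epsilon$ [1]. In this article, the structure is described by a family $\mathcal T$ of support estimates $T_1,\dots,T_L\subset[n]=\{1,\dots,n\}$. We assume that they cover $[n]$; Remark 2 treats uncovered locations. Let $\mathcal U_s$ be the collection of unions of at most $s$ estimates, including $\emptyset$. The Restricted Isometry Property (RIP) constant $\delta_s$ is the smallest number such that

$$(1-\delta_s)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_s)\|z\|_2^2\tag{1}$$

for all $z$ supported on a set in $\mathcal U_s$. Thus the order $s$ counts estimates, and the usual RIP is the case of singletons. If $\delta_{2r}<1$, a signal supported on a set in $\mathcal U_r$ is determined by $\Phi x$. Model-based Greedy Pursuits (GPs), given exact projections onto the model, recover it under the RIP of order $O(r)$ with a small absolute constant [2], [3].

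*Motivation and Relation to Prior Work:* Narayanan, Sahoo and Makur [4] fuse the outputs of $L$ GPs into one Weighted $\ell_1$-minimization (W$\ell_1$), using weights that decrease with the number of votes for each location. Their RIP condition is favourable when the estimates are accurate and nearly identical. This raises the question of how well any convex program can fuse estimates that disagree, when only a few unknown ones are relevant. We consider all programs

$$\hat x\in\arg\min_{\tilde x}f(\tilde x)\quad\text{s.t.}\quad\|\Phi\tilde x-y\|_2\le\epsilon,\tag{2}$$

where the convex function $f$ is chosen from $\mathcal T$ and $r$, with no further knowledge of $\Phi$. Finding the $f$ with the weakest RIP requirement is an instance of the optimal regularization problem of [5], [6].

We solve this problem up to a constant factor in the order, for each fixed RIP constant and the worst family. Order $r\log(2L/r)$ is sufficient (Theorem 1) and, for large $L/r$, necessary (Theorem 2). Hence overlaps of any kind cost a convex program only a logarithmic factor, regardless of $n$ and of the sizes of the estimates. However, convex programs cannot in general match the guarantees of model-based GPs. Theorem 3 shows that a gap also occurs for the standard model of connected supports in images.

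## II. PRIOR WORKS

This section recalls the relevant convex programs. W$\ell_1$ is (2) with $f(z)=\|z\|_{1,w}=\sum_iw(i)|z(i)|$. It is analysed for one estimate in [7] and for several in [8]. The gradual weights of [4] are $w(i)=1-G_i/L$, where $G_i$ estimates contain $i$. These analyses assume the RIP on all supports of a given size.

For disjoint groups, mixed $\ell_2/\ell_1$-minimization succeeds if $\delta_{2r}$ is below an absolute constant [9], [5]. Its usual extension to overlapping groups is the latent group norm [10],

$$\|z\|_{\mathcal T}=\min\Big\{\sum_l\|z_l\|_2:\ z=\sum_lz_l,\ \operatorname{supp}z_l\subset T_l\Big\},$$

which is studied for Gaussian matrices in [11]. By duality,

$$\|z\|_{\mathcal T}=\max\{\langle g,|z|\rangle:\ g\ge0,\ \|g_{T_l}\|_2\le1\text{ for all }l\}.\tag{3}$$

Here $g_S$ agrees with $g$ on $S$ and vanishes elsewhere. Section IV shows that both W$\ell_1$ and the latent group norm can need order proportional to $L$, even for $r=1$.

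Traonmilin and Gribonval [5] associate a sufficient RIP constant with each model and regularizer. With Vaiter, they prove optimality of the $\ell_1$-norm and the nuclear norm for sparse and low-rank models under RIP-based criteria [6]. To our knowledge, the best order for arbitrary overlapping families was not known.

Several ingredients below have precedents. Norms whose squared dual variables obey combinatorial constraints appear in [12]. Our game resembles the pebble game for resolution width [13]. Inequality (11) is a form of Oliveira's transfer principle [14], which rests on Maurey's sampling argument. Counterexamples with a one-dimensional kernel are used in [15], [6]. The comb in Theorem 3 adapts a construction of Alon and Azar for online Steiner trees [16].

## III. PROPOSED WEIGHTING STRATEGY

We replace the single weight vector by a finite set of weight vectors, and minimize the largest weighted norm. The set is designed so that, with the weights on the true support held fixed, the other weights can be adapted to the error vector. We call the method Max-W$\ell_1$.

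Fix $1\le r\le L$ and put

$$J=\lceil\log_2(2L/r)\rceil,\qquad W=2rJ,\qquad Q=\{0,\tfrac1{100n},\tfrac2{100n},\dots,1\}^n.$$

Vectors in $Q$ represent squared weights. We write $a(S)=\sum_{i\in S}a(i)$, and take squares and square roots entrywise.

A *position* is a pair $(S,a)$, where $S\in\mathcal U_r$ and $a\in Q$ is supported on $S$. It is *overloaded* if $a(T_l)\ge2J$ for some $l$. A position that is not overloaded has $a([n])\le W$. An opponent and a designer play the following round from $(S,a)$.

1. The opponent proposes $p\in Q$ with $p(T_l)\le1$ for all $l$.
2. The designer deletes a set $B\subset[n]$ with $p(B)\le4W$. Such a set is called *admissible*. This produces $b=a+p_{(S\cup B)^c}\in Q$.
3. The opponent chooses $S'\in\mathcal U_r$. The next position is $(S',b_{S'})$.

Mark all overloaded positions. Then repeatedly mark any position having a proposal for which every admissible deletion allows the opponent to reach a previously marked position. This process terminates, and the unmarked positions are called *safe*. A safe position is not overloaded, and each proposal at it has an admissible reply for which all next positions are safe. Define

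$$\mathcal W=\{\sqrt b:\ b\in Q,\ (S,b_S)\text{ is safe for all }S\in\mathcal U_r\},\tag{4}$$

$$f(z)=\max_{w\in\mathcal W}\|z\|_{1,w}+\frac{\|z\|_1}{10\sqrt n}.\tag{5}$$

The main difficulty is to show that $\mathcal W$ is nonempty. Once this is known, $f$ is a norm.

> **Algorithm 1** Proposed Max-W$\ell_1$
>
> **Require:** $\Phi$, $y$, $\epsilon$, $r$ and $T_1,\dots,T_L$
>
> 1: Find the safe positions by the marking process.
>
> 2: Form the set of weight vectors (4).
>
> 3: Obtain $\hat x$ from (2) with the norm (5).

### A. Theoretical Analysis of Max-W$\ell_1$

The reconstruction error is bounded as follows.

**Theorem 1:** Let $T_1,\dots,T_L$ cover $[n]$ and let $1\le r\le L$. Then $\mathcal W$ is nonempty. Suppose that, for some integer $s\ge2$,

$$\delta_s<\frac{s-1}{s-1+32rJ}.\tag{6}$$

Then, for every $x\in\mathbb R^n$ and $\|v\|_2\le\epsilon$, every output of Algorithm 1 obeys

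$$\|\hat x-x\|_2\le D_1\epsilon+D_2\min_{S\in\mathcal U_r}\frac{\|x_{S^c}\|_{\mathcal T}}{\sqrt r},$$

where

$$D_1=\frac{2}{(1-\rho)\sqrt{1-\delta_s}},\qquad D_2=\frac\rho{1-\rho},\qquad\rho=\sqrt{\frac{32rJ\,\delta_s}{(s-1)(1-\delta_s)}}<1.$$

*Proof:* Steps 1–3 show that $(\emptyset,0)$ is safe. The idea is that an overloaded estimate would otherwise carry more information than an index in $[L]$ can hold. Steps 4 and 5 derive the error bound.

*Step 1: Sampling an overloaded estimate.* Suppose that $(\emptyset,0)$ is marked. By always moving to a position marked earlier, the opponent forces an overload in boundedly many rounds. Unfold this strategy into a finite tree. Each node $\alpha$ represents a complete history and carries a position $(S_\alpha,a_\alpha)$. An inner node is not overloaded, carries a proposal $p_\alpha$, and has one child for each admissible $B$. The leaves are overloaded.

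If $a_\alpha(i)>0$, define the *origin* $o(\alpha,i)$ as the last strict ancestor $\beta$ of $\alpha$ with $i\notin S_\beta$. It exists because the root has $S=\emptyset$. Location $i$ was not deleted at $\beta$, received the value $p_\beta(i)$, and kept this value until $\alpha$.

For each leaf $\omega$, fix an index $l(\omega)$ with $a_\omega(T_{l(\omega)})\ge2J$. Group the locations $i\in T_{l(\omega)}$ with $a_\omega(i)>0$ by origin. Each group has mass at most 1, by the constraint on proposals. Scan the groups chronologically, and close a block as soon as its mass reaches 1. Each closed block has mass in $[1,2)$, so there are at least $J$ of them.

Independently for $j=1,\dots,J$, draw $i_j$ from block $j$ with probability proportional to $a_\omega$. Put $\alpha_j=o(\omega,i_j)$. These nodes are distinct and in chronological order. For $j\ge2$, every $i$ in block $j-1$ originates strictly before $\alpha_j$ and keeps its value until $\omega$. Therefore

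$$\Pr(i_{j-1}=i\mid\omega,i_j)\le a_\omega(i)=a_{\alpha_j}(i),\qquad o(\omega,i)=o(\alpha_j,i).\tag{7}$$

*Step 2: A randomized designer.* We choose a distribution on the deletions at each inner node, working from the leaves to the root. Suppose that this has been done below $\alpha$. Let $\xi_B(i)$ be the probability that $(\alpha,i)$ is one of the sampled pairs $(\alpha_j,i_j)$, when play starts from the child of $\alpha$ corresponding to $B$. Then $\xi_B$ vanishes on $B$.

For a probability vector $\mu$ on $[L]$, let $G(i)=\sum_{l:\,i\in T_l}\mu_l$ be the weighted vote for $i$. The set $B=\{i:G(i)\ge1/(4W)\}$ is admissible, because

$$p_\alpha(B)\le4W\sum_ip_\alpha(i)G(i)=4W\sum_l\mu_l\,p_\alpha(T_l)\le4W.$$

For this set,

$$\sum_l\mu_l\,\xi_B(T_l)=\sum_i\xi_B(i)G(i)\le\frac{\xi_B([n])}{4W}.$$

Apply the finite minimax theorem to the payoff $\xi_B(T_l)-\xi_B([n])/(4W)$. It gives a distribution on admissible sets for which the expected payoff is nonpositive for every $l$. The designer uses this distribution at $\alpha$.

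Play from the root now produces a random leaf $\omega$ and a random index $\Lambda=l(\omega)$. Define a measure of total mass $J$ by

$$\nu(\alpha,i,l)=\sum_{j=1}^J\Pr(\alpha_j=\alpha,\ i_j=i,\ \Lambda=l).$$

We denote its marginals and conditional distributions by the same letter, and set undefined conditionals to zero. Since $\nu(\alpha,i)$ is the probability of reaching $\alpha$ times the average of $\xi_B(i)$,

$$\sum_{i\in T_l}\nu(\alpha,i)\le\frac{\nu(\alpha)}{4W}\qquad\text{for all }\alpha,l.\tag{8}$$

*Step 3: The information bound.* For $j=1,\dots,J$, put

$$U_j=\nu(\Lambda\mid\alpha_j),\qquad V_j=\nu(\Lambda\mid\alpha_j,i_j),$$

and let $V_0=W/L$. These quantities are positive almost surely. Since $i_j\in T_\Lambda$, (8) gives

$$\sum_{j=1}^J\mathbb E\frac{U_j}{V_j}\le\sum_{\alpha,l}\nu(l\mid\alpha)\sum_{i\in T_l}\nu(\alpha,i)\le\frac J{4W}.\tag{9}$$

For an inner node $\alpha$, define

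$$F(\alpha,l)=\frac WL+\sum_{i:\,a_\alpha(i)>0}a_\alpha(i)\,\nu\big(l\mid o(\alpha,i),i\big).$$

Then $\sum_lF(\alpha,l)\le W+a_\alpha([n])\le2W$. Moreover,
$\mathbb E[V_{j-1}\mid\omega,i_j]\le F(\alpha_j,\Lambda)$. This follows from (7) for $j\ge2$, and from the first term of $F$ for $j=1$. As $U_j$ is determined by $(\omega,i_j)$,

$$\sum_{j=1}^J\mathbb E\frac{V_{j-1}}{U_j}\le\sum_{j=1}^J\mathbb E\frac{F(\alpha_j,\Lambda)}{\nu(\Lambda\mid\alpha_j)}\le\sum_{\alpha,l}\nu(\alpha)F(\alpha,l)\le2WJ.$$

Apply Jensen's inequality to this bound and to (9), averaging over $j$ as well. The logarithms telescope, and we obtain

$$\mathbb E\log\frac{V_0}{V_J}=\sum_j\mathbb E\log\frac{V_{j-1}}{U_j}+\sum_j\mathbb E\log\frac{U_j}{V_j}\le J\log(2W)-J\log(4W).$$

Since $V_J\le1$, it follows that $W/L\le2^{-J}\le r/(2L)$. This contradicts $W=2rJ$. Hence $(\emptyset,0)$ is safe. The proposal $p=0$ then shows that $0\in\mathcal W$.

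*Step 4: Two properties of the norm.* We claim that, for $u$ supported on $S\in\mathcal U_r$ and any $h\in\mathbb R^n$,

$$\|h\|_{\mathcal T}\le4\sqrt{rJ}\,\|h\|_2+f(u+h)-f(u).\tag{10}$$

Let $w\in\mathcal W$ attain the maximum in (5) at $u$, and put $a=(w^2)_S$. Then $(S,a)$ is safe. Let $g$ attain (3) for $h$, and round $g^2$ down to $p\in Q$. This is a valid proposal, and $\|g-\sqrt p\|_2\le1/10$. A safe reply $B$ gives

$$w'=\sqrt a+\sqrt{p_{(S\cup B)^c}}\in\mathcal W.$$

Since $w'$ agrees with $w$ on $S$, using it in (5) at $u+h$ yields

$$f(u+h)-f(u)\ge\langle\sqrt p,|h|\rangle-\big\langle\sqrt a+\sqrt{p_{S\cup B}},\,|h|\big\rangle-\tfrac1{10}\|h\|_2.$$

The first inner product is at least $\|h\|_{\mathcal T}-\|h\|_2/10$. Also $p(S)\le r$, so

$$\big\|\sqrt a+\sqrt{p_{S\cup B}}\big\|_2^2\le(\sqrt W+\sqrt r)^2+4W\le14rJ.$$

As $\sqrt{14}+1/5<4$, this proves (10).

Next, every $w\in\mathcal W$ has $\|w_{T_l}\|_2^2<2J$, because $T_l\in\mathcal U_r$. Thus $f(z)\le2\sqrt J\|z\|_2$ for $z$ supported on one estimate. By the triangle inequality, $f(z)\le2\sqrt J\|z\|_{\mathcal T}$ for all $z$.

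*Step 5: Use of the RIP.* Let $h=\hat x-x$, which we may assume is nonzero. Let $h=\sum_lh_l$ attain $\|h\|_{\mathcal T}$. Let $Z$ equal $\|h\|_{\mathcal T}\,h_l/\|h_l\|_2$ with probability $\|h_l\|_2/\|h\|_{\mathcal T}$, so that $\mathbb EZ=h$. Let $\bar Z$ be the average of $s$ independent copies of $Z$.

Consider the quadratic form $q(z)=\|\Phi z\|_2^2-(1-\delta_s)\|z\|_2^2$. By (1), $q(\bar Z)\ge0$ and $q(Z)\le2\delta_s\|h\|_{\mathcal T}^2$. Since $s\,\mathbb Eq(\bar Z)=(s-1)q(h)+\mathbb Eq(Z)$,

$$(1-\delta_s)\|h\|_2^2\le\|\Phi h\|_2^2+\frac{2\delta_s}{s-1}\|h\|_{\mathcal T}^2.\tag{11}$$

Fix $S\in\mathcal U_r$. From $f(\hat x)\le f(x)$ we get $f(x_S+h)-f(x_S)\le2f(x_{S^c})$. Step 4 therefore gives

$$\|h\|_{\mathcal T}\le4\sqrt{rJ}\,\big(\|h\|_2+\|x_{S^c}\|_{\mathcal T}/\sqrt r\big).$$

Substitute this and $\|\Phi h\|_2\le2\epsilon$ into (11), and take square roots:

$$\|h\|_2\le\frac{2\epsilon}{\sqrt{1-\delta_s}}+\rho\Big(\|h\|_2+\frac{\|x_{S^c}\|_{\mathcal T}}{\sqrt r}\Big).$$

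Condition (6) gives $\rho<1$, and rearranging completes the proof. $\square$

*Remark 1:* For $\epsilon=0$, all signals supported on a set in $\mathcal U_r$ are recovered exactly. For any $\delta\in(0,1)$, it suffices that $\delta_s\le\delta$ for some $s>1+32rJ\delta/(1-\delta)$. At the classical order, $\delta_{2r}<1/(33J)$ suffices. The theorem is deterministic, so the estimates may come from GPs run on the same $\Phi$ and $y$, as in [4].

*Remark 2:* Suppose that a set $N_0$ of locations receives no vote. Append its singletons to $\mathcal T$, and add $\|z_{N_0}\|_1$ to the norm built from the original estimates. If $u$ has at most $r$ nonzero entries in $N_0$, then

$$\|h_{N_0}\|_1\le\|(u+h)_{N_0}\|_1-\|u_{N_0}\|_1+2\sqrt r\|h\|_2.$$

Hence (10) holds for the enlarged family with 6 in place of 4. Theorem 1 follows with 72 in place of 32, and $J$ still depends only on the original $L$ and $r$.

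## IV. CONVERSE RESULTS

We say that $f$ *fails* at $(\Phi,x)$ if some $x'\ne x$ satisfies $\Phi x'=\Phi x$ and $f(x')\le f(x)$. Both theorems below use the following observation. Let $x$ maximize a convex function $f$ over a finite set $X$. Let $h\ne0$ be a nonnegative combination of the vectors $z-x$, $z\in X$. Then $x+\theta h\in\operatorname{conv}X$ for some $\theta>0$, so $f$ fails at $(\Phi,x)$ whenever $\Phi h=0$.

*Sliding Windows:* The first family consists of windows of different durations moving along a common cycle. It shows that the order in Theorem 1 is optimal.

**Theorem 2:** Let $\delta\in(0,1)$ and $L/r\ge(441/\delta)^3$. There are $n$ and a family of $L$ sets covering $[n]$ with the following property. Every convex $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ fails at some $(\Phi,x)$, where $x$ is supported on a set in $\mathcal U_r$, and $\delta_s\le\delta$ for all

$$s\le\frac{\delta\,r\log(L/r)}{192\log(441/\delta)}.\tag{12}$$

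*Proof:* Put $R=\lceil20/\sqrt\delta\rceil$, so that $R^2\le441/\delta$. Put

$$d=\Big\lfloor\frac{\log(L/r)}{6\log R}\Big\rfloor\ge1,\qquad M=R^{6d}\le L/r.$$

For $c=0,\dots,d-1$, let $\ell_c=R^{6c}$ and $\lambda_c=R^2\ell_c$. Note that $\ell_c+\lambda_c<M$.

We first describe one copy of the construction. Its locations are the pairs $(c,u)$ with $u\in\mathbb Z_M$, and we call $c$ the channel. Define $\varphi_c$ on $\mathbb Z_M$ by $\varphi_c(j)=\max(1-j/\lambda_c,0)$ for $0\le j<M$. For $t\in\mathbb Z_M$, let

$$x_t(c,u)=R^{-c}\varphi_c(t-u),\qquad T_t=\operatorname{supp}x_t,\qquad h_t=\sum_{b=0}^{d-1}R^{-2b}(x_{t+\ell_b}-x_t).$$

We show that no estimate contains much of the energy of $h_t$. By cyclic symmetry, it suffices to consider $h_0$. Let $e_c$ be the nonnegative unit vector that is constant on $\{(c,u):1\le u\le\ell_c\}$ and zero elsewhere.

For $b\le c$, the function $u\mapsto\varphi_c(\ell_b-u)-\varphi_c(-u)$ is the indicator of $\{1,\dots,\ell_b\}$ plus a remainder. The remainder has at most $2\lambda_c$ nonzero entries, each of magnitude at most $\ell_b/\lambda_c$. Its norm is therefore at most $\sqrt{2\ell_b}/R$. For $b>c$, the whole function has norm at most $\sqrt{2\lambda_c}$. Consequently, in channel $c$ of $h_0$:

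- the term $b=c$ is within $\sqrt2/R$ of $e_c$;
- each term $b<c$ has norm at most $\sqrt2R^{b-c}$;
- each term $b>c$ has norm at most $\sqrt2R^{1-2(b-c)}$.

Channel $c$ of $h_0$ is thus within $3\sqrt2/(R-1)\le5/R$ of $e_c$.

Now take an estimate $T_\tau$ with $0\le\tau<M$. The energy of $e_c$ on $T_\tau$ is zero if $\tau\ge\ell_c+\lambda_c$, and is at most $\min(1,\tau/\ell_c)$ otherwise. The first channel with nonzero energy, if there is one, has $\tau<2R^2\ell_c$. Hence

$$\sum_c\|(e_c)_{T_\tau}\|_2^2\le1+2R^2\sum_{j\ge1}R^{-6j}\le2.\tag{13}$$

Take $r$ copies on disjoint locations, and repeat sets if necessary to obtain exactly $L$. Let $X$ consist of all vectors $(x_{t_1},\dots,x_{t_r})$, and let $x$ maximize $f$ over $X$. The corresponding vector $h=(h_{t_1},\dots,h_{t_r})$ is a nonnegative combination of vectors in $X-x$.

Let $e$ be the sum of the appropriately shifted vectors $e_c$ over all copies. Then $\|e\|_2^2=rd$ and $\|h-e\|_2\le5\sqrt{rd}/R$. In particular, $\|h\|_2^2\ge rd/4$. By (13), every $S\in\mathcal U_s$ satisfies $\|h_S\|_2^2\le4s+50rd/R^2$.

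Let the rows of $\Phi$ be an orthonormal basis of $h^\perp$. Then $f$ fails at $(\Phi,x)$. Since $\|\Phi z\|_2^2=\|z\|_2^2-\langle z,h\rangle^2/\|h\|_2^2$,

$$\delta_s=\max_{S\in\mathcal U_s}\frac{\|h_S\|_2^2}{\|h\|_2^2}\le\frac{16s}{rd}+\frac{200}{R^2}.\tag{14}$$

The second term is at most $\delta/2$. Since $d\ge\log(L/r)/(6\log(441/\delta))$, so is the first under (12). $\square$

*Remark 3:* For fixed $\delta$, Theorems 1 and 2 match up to a constant factor. As $\delta\to0$, they differ by a factor of order $\log(1/\delta)$, which we have not removed. In particular, for large $L/r$, the best worst-case threshold on $\delta_{2r}$ lies between constant multiples of $1/\log(L/r)$ and $\log\log(L/r)/\log(L/r)$.

*Remark 4:* It is essential that $f$ be chosen before $\Phi$. Otherwise, if $\delta_{2r}<1$, one can use the atomic norm whose atoms are the model signals $z$ with $\|\Phi z\|_2=1$. This norm dominates $\|\Phi\cdot\|_2$. By strict convexity of the Euclidean ball and injectivity of $\Phi$ on the model, equality holds exactly on the model. Such a norm simply encodes the non-convex search.

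*Connected Supports in Images:* Greedy recovery of signals with connected supports needs the RIP only for a model enlarged by constant factors [17]. The next theorem rules out a convex counterpart. Pixels are adjacent if they share a side.

**Theorem 3:** Let $d\ge49$ be an integer and $k=d^{d+1}$. Let $\mathcal T$ consist of all connected sets of at most $3k$ pixels in the $k\times k$ grid. Every convex $f$ fails at some $(\Phi,x)$, where $x$ is supported on one set of $\mathcal T$ and

$$\delta_s\le21\sqrt{s/d}\qquad\text{for all }s\le d/49.$$

Thus a fixed RIP constant requires order $\Omega(\log k/\log\log k)$ on these grids.

*Proof:* Index the pixels by $\{0,\dots,k-1\}^2$. For $c=1,\dots,d$ and $\sigma\in\{1,2\}^d$, put $\ell_c=k/d^c$ and $t_c(\sigma)=\sum_{b\le c}\sigma_b\ell_b$. Let $u_c(\sigma)$ be the unit vector with entries $\sqrt{\ell_c/k}$ at the pixels

$$(j\ell_c,\ t_c(\sigma)),\qquad0\le j<k/\ell_c.$$

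Different levels $c$ occupy different rows, since $\ell_c$ is the largest power of $d$ dividing $t_c(\sigma)$.

For a small $\eta>0$, let $x_\sigma=\sum_c\eta^cu_c(\sigma)$. Take the whole row $t_d(\sigma)$, and join each pixel of level $c<d$ to it vertically. Each connection adds at most $2\ell_c/(d-1)$ pixels. Hence $x_\sigma$ is supported on a connected set of at most $3k$ pixels.

Let $\sigma^c$ be $\sigma$ with entry $c$ changed, and define

$$h=\sum_c\eta^{-c}(x_{\sigma^c}-x_\sigma),\qquad g=\sum_cu_c(\sigma^c).$$

As $\eta\to0$, $h$ tends to $g-\sum_cu_c(\sigma)$. The $2d$ unit vectors in this limit have disjoint supports, so $\|h\|_2^2\to2d$ and $\langle g,h\rangle\to d$. Fix $\eta$ such that $0<\|h\|_2/\langle g,h\rangle\le2/\sqrt d$ for every $\sigma$. Choose $\sigma$ to maximize $f(x_\sigma)$, and put

$$\Phi=I-\frac{hg^{\mathsf T}}{\langle g,h\rangle}.$$

Then $\Phi h=0$, so $f$ fails at $(\Phi,x_\sigma)$.

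Two pixels of $\operatorname{supp}g$ of level $c$ are at grid distance at least $\ell_c$. Two pixels of levels $c<b$ are at distance at least $\ell_c-2\ell_c/(d-1)\ge\ell_c/2$. The open balls of radius $\ell_c/4$ about the pixels of level $c$ are therefore pairwise disjoint, over all levels.

If $C\in\mathcal T$ contains at least two of these centres, connectedness forces it to contain at least $\ell_c/4$ pixels in the ball about each centre of level $c$ that it contains. Such a centre carries energy $\ell_c/k$. Hence $\|g_C\|_2^2\le4|C|/k\le12$. The bound 12 also holds if $C$ contains at most one centre.

For $z$ supported on a set in $\mathcal U_s$, it follows that

$$\|\Phi z-z\|_2\le\frac2{\sqrt d}\sqrt{12s}\,\|z\|_2\le7\sqrt{s/d}\,\|z\|_2.$$

When $s\le d/49$, this gives $\delta_s\le21\sqrt{s/d}$. $\square$

*Standard Convex Penalties:* Finally, let $r=1$ and $s\le L$. In both examples below, the rows of $\Phi$ are an orthonormal basis of $h^\perp$, so the equality in (14) applies.

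For W$\ell_1$, take $L\ge2$ disjoint estimates of size $K\ge L^2$ and any weights $w\ge0$. Let $x$ be the constant unit vector on an estimate with the largest mean weight $\bar w$. Let $x'$ have a single entry 1 in each other estimate, at a location of least weight. Then

$$\|x'\|_{1,w}\le(L-1)\bar w\le\sqrt K\,\bar w=\|x\|_{1,w}.$$

With $h=x'-x$, W$\ell_1$ fails although $\delta_s=s/L$.

For the latent group norm, take locations $0,\dots,L$ and $T_l=\{0,l\}$. Then $\|z\|_{\mathcal T}^2=z(0)^2+(\sum_{l\ge1}|z(l)|)^2$. This decreases from $x=(1,0,\dots,0)$ in the direction $h=(-1,1,\dots,1)$. The norm therefore fails although $\delta_s=(s+1)/(L+1)$.

For a fixed RIP constant, both penalties need order proportional to $L$ on these families, whereas Max-W$\ell_1$ needs only $O(\log L)$.

## V. CONCLUSION

For a fixed RIP constant and large $L/r$, the worst-case RIP order needed to fuse $L$ support estimates by a matrix-independent convex regularizer is $\Theta(r\log(L/r))$, when the signal is supported on $r$ of them. A maximum of gradually weighted $\ell_1$-norms attains this order. In the worst case, a single weight vector does not. These results concern deterministic RIP guarantees, and we do not claim fewer measurements for a particular random ensemble. It remains open to determine the exact dependence on $\delta$, to attain the optimal order with an efficiently computable norm, and to treat subspaces that are not spanned by coordinates.
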